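\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\toP}{\xrightarrow{\mathrm{P}}}
\newcommand{\tod}{\xrightarrow{\mathrm{d}}}
\newcommand{\ADI}{\hat\theta_{\mathrm{ADI}}}
\newcommand{\IND}{\hat\theta_{\mathrm{IND}}}
\newcommand{\A}[1]{\textbf{(#1)}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Optimality of the Adaptive\\ Indirect Estimator via Exact Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
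\maketitle

\begin{abstract}
We give a short proof of the main theorem of Wang, Chang, and Awan (2025): the adaptive indirect estimator computed from a privatized statistic is consistent, has an explicit and possibly non-normal limit law, is asymptotically equivariant, and has the least asymptotic variance among well-behaved consistent estimators. We freeze the weight matrix and a secant matrix of the simulated mean at the estimator. The criterion is then exactly a linear least squares residual, and the Pythagorean identity linearizes the estimator. This needs no first-order condition for the estimator, no derivative of the simulated covariance, and no preliminary rate of convergence. Read literally, the original hypotheses omit three uniformity conditions on which the original proof relies. We state these conditions, prove all four conclusions, and show by examples that the theorem fails without them.
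\end{abstract}

\section{Introduction}

A statistic released under differential privacy (DP; \citealp{dwork}) has usually been clamped or regularized and then perturbed by noise. An analyst who treats it as a parameter estimate inherits a bias that can invalidate confidence intervals and tests. Since the mechanism is public, the analyst can instead simulate it and search for the parameter whose simulated releases best match the observed one. This is the indirect inference of \citet{gmr}.

\citet{wca} measured the match with the inverse sample covariance of the simulations, recomputed at each candidate parameter, and called the result the adaptive indirect (ADI) estimator. Their main result, Theorem~20, gives its consistency, limit law, asymptotic equivariance, and optimality. Their proof differentiates the criterion, including the inverse covariance, and expands the first-order condition. It then repeats the expansion at a drifting parameter, and it relies on a separate theorem for the non-adaptive indirect (IND) estimator. In this paper, one comparison of two values of the criterion replaces all of these steps.

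\subsection{Our contributions}
\begin{itemize}
\item We linearize a minimum distance estimator with a random, parameter-dependent weight by an exact identity (Lemma~\ref{lem:main}). The only error term is a quadratic form in the input, so there is no remainder involving the estimation error and no rate to establish first.
\item We deduce all four parts of the theorem from this lemma (Theorem~\ref{thm:main}). Equivariance comes from shifting the input, and the IND estimator is the case of a constant weight. The whole proof is in Appendix~\ref{app:main}. Beyond calculus and linear algebra, it uses only Slutsky's theorem and the delta method.
\item We correct the hypotheses. Three steps of the original proof use uniform convergence or separation where only the pointwise version is assumed. We make these conditions explicit and give a counterexample for each omission (Section~\ref{sec:examples}).
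\end{itemize}

\subsection{Related work}
The ADI estimator is a simulated analogue of the continuously updated estimator of \citet{hhy}. For a weight that does not depend on the parameter, the standard proof by first-order conditions is that of \citet[Theorem~3.2]{nm}. \citet{wca} take this route and must also control the derivative of the weight.

The closest earlier arguments compare the estimator with the solution of a linearized problem, and we take that idea from them. \citet{birch} used it for multinomial models, under a separation condition like ours; see \citet{dudley} for a treatment that includes minimum chi-square estimation. Birch's argument approximates the criterion by a quadratic form and absorbs a remainder that depends on the estimation error. \citet[Theorem~3.3 and Lemma~3.5]{pp} treat simulated criteria, which may be discontinuous. They first prove $\sqrt n$-consistency, then approximate the criterion by its linearization, and pass to parameter-dependent weights in a further lemma. Our simplification is to apply the Pythagorean identity to the random matrices frozen at the estimator, and not to their limits. The approximation of the criterion, the rate argument, and the lemma on weights then all disappear.

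Two other ingredients are borrowed. Writing an increment as an exact product with a secant matrix is Carath\'eodory's form of differentiability \citep{kuhn}. The last step of the optimality proof is the Gauss--Markov argument used by \citet{gmr}, \citet[Proposition~1]{jt}, and \citet{wca}.

\section{Background and motivation}\label{sec:background}
This section recalls the setting of \citet{wca} and records the identity on which our proof rests. We write $\|a\|_W^2:=a\T Wa$, and $\partial$ denotes the Jacobian.

\subsection{Indirect estimators}
Data are generated as $G(\theta,u)$, where $\theta\in\Theta\subseteq\RR^q$ and the seed $u$ has a known law. The mechanism has its own seed $u_{\mathrm{DP}}$ and minimizes a criterion $\rho_n$ over $\mathbb B\subseteq\RR^p$. For i.i.d.\ seed pairs $(u^r,u^r_{\mathrm{DP}})$, put
\[
s^r(\theta):=\argmin_{\beta\in\mathbb B}\rho_n\bigl(\beta;G(\theta,u^r),u^r_{\mathrm{DP}}\bigr),\qquad r=0,1,2,\ldots.
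\]
The released statistic is $s:=s^0(\theta^*)$, where $\theta^*$ is the true parameter, and $\rho_n(\beta)$ abbreviates the criterion that it minimizes. Let $m^R(\theta)$ and $S^R(\theta)$ be the sample mean and sample covariance of $s^1(\theta),\ldots,s^R(\theta)$.

\begin{definition}[\citealp{gmr,wca}]
For a fixed $R$, positive definite matrices $\Omega_n$, and a sequence $R_n\to\infty$,
\[
\IND:=\argmin_{\theta\in\Theta}\|s-m^R(\theta)\|_{\Omega_n},\qquad
\ADI:=\argmin_{\theta\in\Theta}\|s-m^{R_n}(\theta)\|_{S^{R_n}(\theta)^{-1}}.
\]
\end{definition}

\begin{definition}[Asymptotic equivariance; \citealp{beran}]
Let the data be generated at $\theta_n:=\theta^*+h_n/\sqrt n$. A statistic $\hat\tau$ with target $\tau(\theta)$ is \emph{asymptotically equivariant} if $\sqrt n(\hat\tau-\tau(\theta_n))$ has one and the same limit law for all convergent sequences $h_n$.
\end{definition}

\begin{definition}[\citealp{wca}]
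An estimator $\psi(s)$ is a \emph{well-behaved consistent estimator} if it is consistent whatever the true parameter, and $\psi:\RR^p\to\RR^q$ is continuously differentiable at the probability limit $\beta^*$ of $s$.
\end{definition}

As these definitions presuppose, the inverses and measurable minimizers exist, and $\theta^*$ is an interior point of $\Theta$. The last fact also follows from the interiority clause of \A{A9} below, since $\theta^*$ is a minimizer when $s=m^{R_n}(\theta^*)$.

\subsection{Linear least squares}
For $B\in\RR^{p\times q}$ of full column rank and $W\succ0$, let $K=K(B,W):=(B\T WB)^{-1}B\T W$. This matrix is continuous in $(B,W)$ and satisfies $KB=I$ and $B\T W(I-BK)=0$. By the last equation, $(I-BK)y$ and $B(t-Ky)$ are $W$-orthogonal, so
\begin{equation}\label{eq:pyth}
\|y-Bt\|_W^2=\|(I-BK)y\|_W^2+\|t-Ky\|_{B\T WB}^2\qquad\text{for all }y\in\RR^p,\ t\in\RR^q.
\end{equation}
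Because \eqref{eq:pyth} is pure algebra, it stays valid when $B$ and $W$ are random and \emph{depend on $t$}. We will use it with $t$ equal to the estimation error.

\section{Adaptive indirect estimation via exact least squares}\label{sec:main}
We first state the theorem and then the lemmas from which it follows. The proofs are in Appendix~\ref{app:main}.

\subsection{Asymptotic properties of the adaptive indirect estimator}
The following are the assumptions of \citet{wca}, with their numbering.

\smallskip
\noindent\A{A1} $\rho_n$ converges in probability, uniformly on $\mathbb B$, to a continuous deterministic $\rho_\infty(\cdot\,;\theta^*)$.

\noindent\A{A2} $\rho_\infty(\cdot\,;\theta)$ has a unique minimizer $b(\theta)$. The map $b$ is continuous and injective, and its Jacobian has full column rank. Both $s$ and $\beta^*:=b(\theta^*)$ are interior to $\mathbb B$. Put $B^*:=\partial b(\theta^*)$.

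\noindent\A{A3} $s^r\toP b$ uniformly on $\Theta$.

\noindent\A{A4} The matrices $\Omega_n$ are deterministic and tend to some $\Omega\succ0$.

\noindent\A{A5} The maps $s^r$ and $b$ are $C^1$, and $\partial s^r(\theta)\toP\partial b(\theta)$. The estimator $\IND$ is always interior to $\Theta$.

\noindent\A{A6} $\rho_n$ is $C^1$, and $-\sqrt n\,\nabla\rho_n(\beta^*)\tod v\sim F^*_{\rho,u,\mathrm{DP}}$.

\noindent\A{A7} $\rho_n$ is $C^2$, and $\nabla^2\rho_n(\beta^*)\toP J^*:=\nabla^2\rho_\infty(\beta^*;\theta^*)$.

\noindent\A{A8} The variance of $\sqrt n(s^r(\theta)-b(\theta))$ tends to the variance $\Sigma(\theta)\succ0$ of its limit law, and $\Sigma$ is continuous. Uniformly on $\Theta$, $m^{R_n}\toP b$ and $nS^{R_n}\toP\Sigma$. Also $\sqrt n(m^{R_n}(\theta^*)-\beta^*)\toP0$.

\noindent\A{A9} The estimator $\ADI$ is always interior to $\Theta$. Whenever $\theta_n\toP\theta^*$, we have $\partial m^{R_n}(\theta_n)\toP B^*$ and $\partial(nS^{R_n})(\theta_n)=O_p(1)$.

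\smallskip
As in the original statement and proof, $J^*$ is understood to be invertible, and the weights of $\IND$ to satisfy \A{A4}. Three of the assumptions must also be read uniformly.

\smallskip
\noindent\A{A2+} For every $\epsilon>0$, $\ \inf\bigl\{\|b(\theta)-\beta^*\|_{(I+\Sigma(\theta))^{-1}}:\theta\in\Theta,\ \|\theta-\theta^*\|\ge\epsilon\bigr\}>0$.

\noindent\A{A5+} $\partial s^r(\theta_n)\toP B^*$ whenever $\theta_n\toP\theta^*$.

\noindent\A{A7+} $\nabla^2\rho_n(\beta_n)\toP J^*$ whenever $\beta_n\toP\beta^*$.

\begin{theorem}[ADI asymptotics; \citealp{wca}, Theorem~20]\label{thm:main}
Let $\Omega^*:=\Sigma(\theta^*)^{-1}$ and $\Lambda:=((B^*)\T\Omega^*B^*)^{-1}$.
\begin{enumerate}
\item Under \A{A1--A3, A6--A8} and \A{A2+}, $\ADI\toP\theta^*$.
\item Under \A{A1--A3, A5--A9} and \A{A2+, A7+}, we have $\Sigma(\theta^*)=\Var[(J^*)^{-1}v]$ and
\[
\sqrt n(\ADI-\theta^*)\tod\Lambda(B^*)\T\Omega^*(J^*)^{-1}v.
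\]
\item If \A{A5+} holds as well, then $\ADI$ and $s$ are asymptotically equivariant, with targets $\theta$ and $b(\theta)$.
\item Under the assumptions of part 2, the limit there has variance $\Lambda$, and every well-behaved consistent estimator satisfies $\Var\bigl(\lim_n\sqrt n(\psi(s)-\theta^*)\bigr)\succeq\Lambda$. If \A{A5+} holds as well, then $\Var\bigl(\lim_n\sqrt n(\IND-\theta^*)\bigr)\succeq\Lambda$ for every choice of $R$ and $\{\Omega_n\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Each uniform condition supplies a step that the original proof takes without justification. That proof infers from the injectivity of $b$ that the criterion diverges uniformly outside a ball around $\theta^*$. Condition \A{A2+} gives this, and we use it only for consistency. It is automatic when $\Theta$ is compact, and for bounded $\Sigma$ it says just that $b^{-1}$ is continuous at $\beta^*$. The original proof also expands the $n$-dependent maps $s^r$ and $\nabla\rho_n$ with remainders of smaller order than the increment. Conditions \A{A5+} and \A{A7+} give these expansions, and we use them for nothing else.
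\end{remark}

\subsection{Linearization of minimum distance estimators}
\begin{definition}
Random maps $f_n$ have \emph{slope} $A$ at $a$ if, for every random sequence $a_n\toP a$, there are random matrices $A_n\toP A$ such that $f_n(a_n)-f_n(a)=A_n(a_n-a)$ with probability tending to one.
\end{definition}

\begin{lemma}\label{lem:slope}
If the $f_n$ are $C^1$ on a fixed ball around $a$, and $\partial f_n(a_n)\toP A$ whenever $a_n\toP a$, then they have slope $A$ at $a$.
\end{lemma}

\begin{lemma}[Linearization]\label{lem:main}
Let $b$ be as in \A{A2}, and let $x_n\toP\beta^*$. Let $m_n$ and $V_n\succ0$ be random functions with $m_n\toP b$ and $V_n\toP V$ uniformly on $\Theta$, where $V\succ0$ is deterministic and \A{A2+} holds with $V$ in place of $\Sigma$. Let $\hat\theta$ minimize
\[
Q_n(\theta):=\|x_n-m_n(\theta)\|_{V_n(\theta)^{-1}}.
\]
\begin{enumerate}
\item We have $\hat\theta\toP\theta^*$.
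\item Suppose also that $V$ is continuous at $\theta^*$ and that $m_n$ has slope $B^*$ at $\theta^*$. Then, with $y_n:=x_n-m_n(\theta^*)$ and $K:=K(B^*,V(\theta^*)^{-1})$,
\[
\hat\theta-\theta^*=Ky_n+o_p(\|y_n\|).
\]
\end{enumerate}
\end{lemma}

The lemma does not ask how $x_n$ was generated. This is why equivariance needs no second expansion: a drifting parameter changes only the input $x_n$, while the expansion stays centered at $\theta^*$.

\section{Examples}\label{sec:examples}
This section shows why the uniform conditions are needed. It is not used in the proof of Theorem~\ref{thm:main}. Each example has $\theta^*=0$, $\mathbb B=\RR^p$, and an open $\Theta$, and satisfies \A{A1--A9} together with two of the three uniform conditions.

In Examples~\ref{ex:sep} and~\ref{ex:jac} we specify $s^r(\theta)$ directly. To do so, take the data $D$ to be this vector and let $\rho_n(\beta;D):=(1+\|\beta-D\|^2)^{1/2}$. Since $\sqrt n(D-\beta^*)$ has a limit law in both cases, \A{A1, A6, A7, A7+} hold with $J^*=I$. We write $\bar u$ and $\hat C$ for the sample mean and covariance of $u^1,\ldots,u^{R_n}$.

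\begin{example}[Part 1 fails without \A{A2+}]\label{ex:sep}
Let $\Theta=(-\pi,\pi)$, $b(\theta)=(\sin\theta,\sin2\theta)$, and $s^r(\theta)=b(\theta)+u^r/\sqrt n$ with $u^r\sim N(0,I_2)$. The map $b$ is injective and its derivative never vanishes. Its image is a compact figure eight, so the minimizers exist. The remaining assumptions hold because $\partial s^r=\partial b$, $\bar u\toP0$, and $nS^{R_n}=\hat C\toP I$ does not depend on $\theta$.

The ADI criterion is $\|u^0-\bar u-\sqrt n\,b(\theta)\|_{\hat C^{-1}}$. Put $z:=(1,-2)$, so that $\sqrt n\,b(\pi-1/\sqrt n)\to z$. For $|\theta|\le\pi/2$ the coordinates of $b(\theta)$ have a nonnegative product, and hence $\|\sqrt n\,b(\theta)-z\|\ge1$. On the event $\|u^0-z\|<1/4$, which has a fixed positive probability, the criterion is therefore at most $1/4+o_p(1)$ at $\pi-1/\sqrt n$ and at least $3/4-o_p(1)$ throughout $[-\pi/2,\pi/2]$. Thus $\ADI$ is inconsistent.
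\end{example}

\begin{example}[Part 2 fails without \A{A7+}]
Let $\Theta=\RR$, $u\sim\mathrm{Uniform}[-1,1]$, $G(\theta,u)=(\theta,u)$, and
\[
\rho_n(\beta;\theta,u)=\frac12(\beta-\theta)^2-\frac un\sin\bigl(\sqrt n(\beta-\theta)\bigr).
\]
Then $b(\theta)=\theta$, $v=u$, and $\nabla^2\rho_n(\beta^*)=J^*=1$, so part 2 predicts the limit $u$. The minimizer is $s^r(\theta)=\theta+t(u^r)/\sqrt n$, where $t(u)$ is the unique root of the increasing function $t\mapsto t-u\cos t$. The root is odd in $u$, so it has mean zero, and the remaining assumptions hold as in Example~\ref{ex:sep}. Solving $m^{R_n}(\theta)=s$ gives $\sqrt n(\ADI-\theta^*)\tod t(u)$. This is not the law of $u$, since $|t(u)|<|u|$ for $u\ne0$.
\end{example}

\begin{example}[Part 3 fails without \A{A5+}]\label{ex:jac}
Let $\Theta=\RR$ and $R_n=n$. Let $u$ have two independent coordinates with mean zero and variance one, the first normal and the second Laplace. Choose a smooth curve $e(t)$ of unit vectors in $\RR^2$ with $e(1)=(0,1)$ and $e(t)=(1,0)$ outside $[1/2,3/2]$. Put
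\[
s^r(\theta)=\theta+e(\sqrt n\,\theta)\T u^r/\sqrt n.
\]
For each fixed $\theta$ and all large $n$, we have $\sqrt n(s^r(\theta)-\theta)=u^r_1$ and $\partial s^r(\theta)=1$. Uniformly in $\theta$, with $e$ and $e'$ evaluated at $\sqrt n\,\theta$,
\[
\partial m^{R_n}=1+(e')\T\bar u\toP1,\qquad nS^{R_n}=e\T\hat Ce\toP1,\qquad
\partial(nS^{R_n})=2\sqrt n\,(e')\T(\hat C-I)e=O_p(1),
\]
where the last formula uses $(e')\T e=0$. The other assumptions are immediate. However, $\sqrt n(s^0(\theta_n)-\theta_n)$ is normal for $h_n=0$ and Laplace for $h_n=1$, so $s$ is not asymptotically equivariant.
\end{example}

We have read \A{A9} as a condition on the sequence $R_n$ that the estimator uses. One could instead impose it on all sequences at once. That excludes Example~\ref{ex:jac}, and the next result covers this reading.

\begin{proposition}\label{prop:all}
If \A{A9} holds for every sequence $R_n\to\infty$, then \A{A5+} can be omitted from Theorem~\ref{thm:main}.
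\end{proposition}

\section{Discussion}
The adaptive weight enters the linearization only through its values at two points near $\theta^*$. Hence the proof of Theorem~\ref{thm:main} does not use the bound on $\partial(nS^{R_n})$ in \A{A9}, and it does not need the estimators to be interior points. Lemma~\ref{lem:main} also involves no rate of convergence, and it uses the smoothness of the simulated mean only through its slope at $\theta^*$. These features may be useful for non-smooth clamping, or when the privacy noise dominates the sampling error.

The assumptions remain high-level. In particular, the uniform convergence in \A{A8} and the separation in \A{A2+} have to be checked for each model and mechanism.

\appendix
\section{Proofs and technical details}
Identities and inequalities between random quantities below hold with probability tending to one.

\subsection{Proofs for Section \ref{sec:main}}\label{app:main}

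\begin{proof}[Proof for Lemma \ref{lem:slope}]
Take $A_n:=\int_0^1\partial f_n(a+\lambda(a_n-a))\,d\lambda$. Let $a_n'$ be the first point of the segment from $a$ to $a_n$ at which $\|\partial f_n-A\|$ is largest. Then $a_n'\toP a$, so $\|A_n-A\|\le\|\partial f_n(a_n')-A\|\toP0$.
\end{proof}

\begin{proof}[Proof for Lemma \ref{lem:main}]
\textbf{(1) Consistency.}
Put $M:=(I+V(\hat\theta))^{-1}$. Then $M\preceq I$, and $M\preceq V_n(\hat\theta)^{-1}$ by uniform convergence. The triangle inequality and the minimality of $\hat\theta$ give
\[
\|\beta^*-b(\hat\theta)\|_M\le\|\beta^*-x_n\|+Q_n(\hat\theta)+\|m_n(\hat\theta)-b(\hat\theta)\|\le Q_n(\theta^*)+o_p(1)=o_p(1).
\]
By \A{A2+}, $\hat\theta\toP\theta^*$.

\smallskip
\noindent\textbf{(2) Linearization.}
We compare $\hat\theta$ with $\tilde\theta:=\theta^*+Ky_n$, which also tends to $\theta^*$ and so lies in $\Theta$. By the slope property,
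\[
m_n(\hat\theta)-m_n(\theta^*)=\hat B(\hat\theta-\theta^*),\qquad
m_n(\tilde\theta)-m_n(\theta^*)=\tilde BKy_n,\qquad \hat B,\tilde B\toP B^*.
\]
The weights $\hat W:=V_n(\hat\theta)^{-1}$ and $\tilde W:=V_n(\tilde\theta)^{-1}$ both tend in probability to $W:=V(\theta^*)^{-1}$, and thus $\hat K:=K(\hat B,\hat W)\toP K$. By \eqref{eq:pyth} for the pair $(\hat B,\hat W)$ and by substitution, respectively,
\begin{align}
Q_n(\hat\theta)^2&=\|(I-\hat B\hat K)y_n\|_{\hat W}^2+\|\hat\theta-\theta^*-\hat Ky_n\|_{\hat B\T\hat W\hat B}^2,\label{eq:hat}\\
Q_n(\tilde\theta)^2&=\|(I-\tilde BK)y_n\|_{\tilde W}^2.\label{eq:tilde}
\end{align}
The first term of \eqref{eq:hat} and the right side of \eqref{eq:tilde} are quadratic forms in $y_n$ whose matrices have the same limit, $(I-B^*K)\T W(I-B^*K)$. Since $Q_n(\hat\theta)\le Q_n(\tilde\theta)$, the last term of \eqref{eq:hat} is $o_p(\|y_n\|^2)$. The claim follows, because $\hat B\T\hat W\hat B\toP(B^*)\T WB^*\succ0$ and $\hat K\toP K$.
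\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:main}]
For $\ADI$ we use Lemma~\ref{lem:main} with $m_n=m^{R_n}$, $V_n=nS^{R_n}$, and $V=\Sigma$, as \A{A8} and \A{A2+} permit. The factor $n$ does not change the minimizer.

\smallskip
\noindent\textbf{(1) Consistency.}
By \A{A3}, $s\toP\beta^*$, so part 1 of the lemma applies with $x_n=s$.

\smallskip
\noindent\textbf{(2, 3) The limit law and equivariance.}
As $s$ is an interior minimizer of $\rho_n$, Lemma~\ref{lem:slope} and \A{A7+} give $0=\nabla\rho_n(s)=\nabla\rho_n(\beta^*)+(J^*+o_p(1))(s-\beta^*)$. By \A{A6},
\[
Z_n:=\sqrt n(s-\beta^*)\tod Z:=(J^*)^{-1}v,
\]
and $\Var(Z)=\Sigma(\theta^*)$ by \A{A8}.

Let $h_n$ converge, and let $x_n:=s^0(\theta_n)$ be the release at $\theta_n=\theta^*+h_n/\sqrt n$. Then
\begin{equation}\label{eq:shift}
\sqrt n(x_n-\beta^*)=Z_n+B^*h_n+o_p(1).
\end{equation}
This is trivial for $h_n=0$, and in general it follows from Lemma~\ref{lem:slope} and \A{A5+}. Subtracting $\sqrt n(b(\theta_n)-\beta^*)=B^*h_n+o(1)$ shows that $s$ is asymptotically equivariant.

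By \A{A8}, $\sqrt n\,y_n$ also equals the right side of \eqref{eq:shift}. By \A{A5, A9} and Lemma~\ref{lem:slope}, $m^{R_n}$ has slope $B^*$ at $\theta^*$. So Lemma~\ref{lem:main} applies with $K^*:=K(B^*,\Omega^*)=\Lambda(B^*)\T\Omega^*$. Since $K^*B^*=I$, the estimator computed from $x_n$ satisfies
\[
\sqrt n(\ADI-\theta_n)=K^*(Z_n+B^*h_n)-h_n+o_p(1)=K^*Z_n+o_p(1)\tod K^*Z.
\]
The case $h_n=0$ is part 2, and the general case completes part 3.

\smallskip
\noindent\textbf{(4) Optimality.}
Write $\Sigma^*:=\Sigma(\theta^*)$. As $\Sigma^*(K^*)\T=B^*\Lambda$, every $L$ with $LB^*=I$ satisfies $L\Sigma^*(K^*)\T=\Lambda$. In particular $\Var(K^*Z)=\Lambda$, and
\begin{equation}\label{eq:gm}
\Var(LZ)-\Lambda=(L-K^*)\Sigma^*(L-K^*)\T\succeq0.
\end{equation}

Let $\psi(s)$ be well-behaved and consistent. For $\theta$ near $\theta^*$, the map $\psi$ is continuous at $b(\theta)$ and $s^0(\theta)\toP b(\theta)$, so consistency forces $\psi(b(\theta))=\theta$. Hence $L:=\partial\psi(\beta^*)$ satisfies $LB^*=I$. The delta method gives $\sqrt n(\psi(s)-\theta^*)\tod LZ$, and \eqref{eq:gm} applies.

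For $\IND$, use Lemma~\ref{lem:main} with $x_n=s$, $m_n=m^R$, and $V_n=\Omega_n^{-1}$. Uniform convergence holds by \A{A3, A4}, and the slope property by \A{A5+}. Condition \A{A2+} passes to the constant $V=\Omega^{-1}$, because $\|a\|_{(I+\Sigma(\theta))^{-1}}\le\|a\|$ and all norms on $\RR^p$ are equivalent. With $L:=K(B^*,\Omega)$ and independent copies $Z^0,\ldots,Z^R$ of $Z$, we get
\[
\sqrt n(\IND-\theta^*)\tod L\Bigl(Z^0-\frac1R\sum_{r=1}^RZ^r\Bigr).
\]
This limit has variance $(1+1/R)\Var(LZ)\succeq\Lambda$, again by \eqref{eq:gm}.
\end{proof}

\subsection{Proofs for Section \ref{sec:examples}}

\begin{proof}[Proof for Proposition \ref{prop:all}]
Choosing maximizing points as in Lemma~\ref{lem:slope}, we see that the derivative conditions in \A{A9} hold uniformly on balls shrinking to $\theta^*$. In that form they depend only on the law of the copies, so they hold for any $R_n$ of them.

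Fix $r$ and $\theta_n\toP\theta^*$, and take $k\to\infty$ with $k=o(\sqrt n)$. Let $m$ and $S$ be the sample mean and covariance of $k$ copies other than $s^r$, and let $S_+$ be the sample covariance after $s^r$ is added. For $Y:=\sqrt n(s^r-m)$, the updating formula for sample covariances reads
\[
YY\T=(k+1)\,nS_+-(k-1/k)\,nS.
\]
Hence $\partial(YY\T)=O_p(k)$ uniformly on the segment from $\theta^*$ to $\theta_n$. Expanding the Frobenius norm gives $\|a-c\|\,\|a+c\|\le\sqrt2\,\|aa\T-cc\T\|_F$. So there is $\delta_n\ge0$ such that, along the segment,
\[
\|Y(\theta)-Y(\theta^*)\|\,\|Y(\theta)+Y(\theta^*)\|\le\delta_n^2=o_p(1)\sqrt n\,\|\theta_n-\theta^*\|.
\]
The continuous path $Y$ thus stays in the two closed balls of radius $\delta_n$ around $\pm Y(\theta^*)$. If they are disjoint, it stays in the first; otherwise $\|Y(\theta^*)\|\le\delta_n$. In both cases
\[
\|Y(\theta_n)-Y(\theta^*)\|\le3\delta_n=o_p(1+\sqrt n\,\|\theta_n-\theta^*\|).
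\]
Since $m$ has slope $B^*$, it follows that
\[
s^r(\theta_n)-s^r(\theta^*)=(B^*+o_p(1))(\theta_n-\theta^*)+o_p(n^{-1/2}).
\]

This gives \eqref{eq:shift}. The only other use of \A{A5+} was the slope of $m^R$ for $\IND$. There the extra term adds $o_p(n^{-1/2})$ inside each norm on the right of \eqref{eq:hat} and \eqref{eq:tilde}. As $y_n=O_p(n^{-1/2})$, the same comparison bounds the last term of \eqref{eq:hat} by $o_p(1/n)$. Therefore $\IND-\theta^*=Ly_n+o_p(n^{-1/2})$, as before.
\end{proof}

\end{document}
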